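# A Near-Tight Memory–Sample Tradeoff for Sharpe Ratio Maximization at High Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Ratio objectives are common in finance and risk-aware reinforcement learning (RL). Model-free algorithms for them are attractive because they do not store a transition model. This paper shows that, for the long-run Sharpe ratio, this saving has a price.

The setting is a normalized class of Markov decision processes with $S$ states, two actions, polynomial return times, polylogarithmic bias spans, and optimal Sharpe ratio at most $\Psi$, where $\log S\le\Psi\le S/\log^2S$. The learner follows one trajectory and is given a good exploration policy. It must reach relative accuracy $\epsilon=S^{-C}$, for a large constant $C$. With $M\ge S\log^3S$ bits of memory, the minimax number of steps is

$$S^{1\pm o(1)}\,\frac{\Psi^2}{\epsilon^2}\Big(1+\frac{S\Psi}{M}\Big).$$

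The lower bound holds however the learner chooses its actions. For the largest $\Psi$, the best rate therefore requires $S^{2-o(1)}$ bits, nearly the size of the model. For the ratio of average reward to average cost, the paper proves the corresponding upper bound without the memory factor.

## 1. Introduction

A model-free RL algorithm for a Markov decision process (MDP) with $S$ states and $A$ actions keeps a few tables of size $SA$. A transition model has size $S^2A$. Memory is the usual formal distinction between the two approaches (Strehl et al., 2006; Jin et al., 2018). For discounted and average reward with a simulator, small memory is now known to cost only logarithmic factors in samples (Chen et al., 2026).

Suttle et al. (2021) developed model-free methods for ratio maximization, motivated partly by finance. They proved asymptotic convergence for cost-aware MDPs (CAMDPs), whose objective is average reward divided by average cost, using the memory of ordinary Q-learning. They left finite-time analysis open, and observed that the Sharpe ratio differs from their objective by a square root in the denominator. We show that the two objectives behave differently for every learner with small memory.

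**Contribution.** All our results concern tabular problems with a recurrent state, a supplied exploration policy, and polynomially small $\epsilon$. The exact conditions are in Section 4.

Our main result is a lower bound for learners that control their own trajectory (Theorem 3). On two-action instances with optimal Sharpe ratio at most $\Psi\in[\log S,\,S/\log^2S]$, a learner with $M$ bits needs $S^{1-o(1)}\Psi^2\epsilon^{-2}(1+S\Psi/M)$ steps.

We match this bound with an algorithm that finds a globally near-optimal policy (Theorem 1). With the memory of Q-learning, up to logarithms, the dependence on $\Psi$ is thus cubic. With enough memory it is quadratic. The gap is polynomial only when $\Psi$ is polynomially large, and it reaches $S^{1-o(1)}$. For CAMDPs, we obtain the analogue of the large-memory rate with a constant number of tables (Theorem 2).

**Related Work.** Policy gradient methods for the Sharpe ratio converge to local optima (Tamar et al., 2012; Prashanth & Ghavamzadeh, 2016). With a known model, a search over an auxiliary scalar finds global optima of mean–variance and Sharpe objectives (Xia & Ma, 2023; Ma et al., 2025). Finite-sample guarantees exist for model-free average-reward learning (Lee et al., 2025; Zurek & Chen, 2026; Chen et al., 2026) and for Q-learning with options (Saha et al., 2026). We know of no earlier memory lower bound for the Sharpe ratio.

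Sun et al. (2019) separate model-based from model-free RL under function approximation, and Tu & Recht (2019) compare specific algorithms for linear control. Our bound restricts only memory, as in streaming statistics (Shamir, 2014; Braverman et al., 2016; Raz, 2016; Dagan & Shamir, 2018). Those results concern data that the learner does not choose.

Several of our tools are borrowed.

- The algorithms use multilevel Monte Carlo over a parameter (Heinrich, 2001) and variance reduction by reward shaping (Zurek & Chen, 2026).
- The exploration condition comes from optimal design (Kiefer & Wolfowitz, 1960; Amortila et al., 2024).
- The lower bound uses secret sharing by nested codes (Massey, 1993; Calderbank & Shor, 1996), moment matching (Lepski et al., 1999), and a Fisher information bound for short messages (Barnes et al., 2020). Polyanskiy et al. (2017) used complex analysis to compare mixtures.

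## 2. Background and Model

**Reinforcement Learning.** An MDP $(\mathcal S,\mathcal A,p,r)$ has at most $S$ states and $A$ actions. Policies are stationary and may be randomized. A *table* is a real function on $\mathcal S\times\mathcal A$. Throughout, every policy $\pi$ reaches a reference state $s_{\rm ref}$, so it has a unique stationary state-action distribution $\mu_\pi$.

For a table $f$ and a function $u$ on states, write

$$J_f(\pi)=\sum_{s,a}\mu_\pi(s,a)f(s,a),\qquad L(f)=\min_\pi J_f(\pi),$$

$$\partial u(s,a)=\sum_{s'}p(s'|s,a)u(s')-u(s),\qquad \mathrm{sp}(u)=\max u-\min u.$$

Stationarity gives $J_{\partial u}(\pi)=0$. The optimal *bias* $v_f$ is the unique solution of

$$\min_a\,(f+\partial v_f)(s,a)=L(f)\ \text{ for all }s,\qquad v_f(s_{\rm ref})=0. \tag{1}$$

See Bertsekas (2012) for these facts.

**Ratio Objectives.** A CAMDP has a cost table $c$ and objective $J_r(\pi)/J_c(\pi)$. Our main objective is the following.

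**Definition 1** (Sharpe ratio). *If $J_r(\pi)>0$, set*
$$\psi(\pi)=\frac{J_r(\pi)}{\sqrt{J_{r^2}(\pi)-J_r(\pi)^2}}.$$
*Otherwise set $\psi(\pi)=0$. Let $\psi^*=\max_\pi\psi(\pi)$.*

For either objective, a policy is *$\epsilon$-optimal* if it attains at least $1-\epsilon$ times the optimum.

**Definition 2** (Learner). *An $M$-bit learner knows everything except $p$ and starts at $s_{\rm ref}$. At each step it chooses an action, observes the next state, and rewrites its $M$ bits of memory. These operations may depend arbitrarily on the time, the current observations, the memory, and fresh randomness. After a fixed number of steps, it computes a policy from its memory.*

## 3. Algorithms

Both algorithms follow a behavior policy $\pi_b$ and use parameters $D,H,\Psi$, all specified in Section 4. Below, $C$ denotes absolute constants, and $\iota$ is a sufficiently large constant multiple of $\log(1/\epsilon)$.

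**Subroutines.** The routine $\mathrm{Drift}(u,N)$ follows $\pi_b$ for $N$ steps. For each $(s,a)$, it returns the average of $u(s')-u(s)$ over the transitions observed from that pair. This estimates $\partial u$.

The routine $\mathrm{Solve}(f,\eta)$ is sampled value iteration, described in Appendix A. It returns an estimate of $L(f)$, an estimate of $v_f$, and a policy, each accurate to $\eta$. It is cheap when $\min_af(s,a)$ is nearly constant in $s$.

**Windowed Sharpe Ratio Learning.** Define the loss tables $\ell_y=(1-yr)^2$. Write $v_y=v_{\ell_y}$ and $L^*=1/(1+\psi^{*2})$. The following identity is classical (Britten-Jones, 1999).

**Lemma 1.** *If $J_r(\pi)>0$ and $y_\pi=J_r(\pi)/J_{r^2}(\pi)$, then*
$$J_{\ell_y}(\pi)=\frac1{1+\psi(\pi)^2}+J_{r^2}(\pi)(y-y_\pi)^2. \tag{2}$$
*If $J_r(\pi)\le0$, then $J_{\ell_y}(\pi)\ge1$ for all $y>0$. In particular, $L(\ell_y)\ge L^*$ for all $y>0$.*

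It therefore suffices to minimize $L(\ell_y)$ over $y$. We cut the range of $y$ into *windows* of length about $1/\Psi$. The endpoints of a window have level $0$, and the midpoints created by its $l$-th bisection have level $l$. Samples are shared within each window.

> **Algorithm 1** Windowed Sharpe Ratio Learning
>
> **Initialization:** Set $\tau=\epsilon/(100\Psi^2)$ and $h_l=2^{-l-1}/\lceil\Psi\rceil$. Let $\bar l$ be the first $l$ with $h_l^2\le\tau$. Set $N_l=\lceil C_1\iota^3SAHh_l^2/\tau^2\rceil$, with $C_1$ a large constant. Cut $[1/2,4]$ into windows of length $h_0$.
>
> **for** each window, and each of its points $z$ of level $l\le\bar l$ in depth-first order:
>
> 1. Let $u_z$ be the bias estimate from $\mathrm{Solve}(\ell_z,h_{\bar l})$.
> 2. If $l=0$, set $\hat d_z=\mathrm{Drift}(u_z,N_0)$. Otherwise, with $h=h_l$, set
> $$\hat d_z=\tfrac12(\hat d_{z-h}+\hat d_{z+h})+\mathrm{Drift}\big(u_z-\tfrac12(u_{z-h}+u_{z+h}),\,N_l\big).$$
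> 3. Let $g_z,\pi_z$ be the loss estimate and policy from $\mathrm{Solve}(\ell_z+\hat d_z,\tau)$.
>
> **return** the policy $\pi_z$ with the smallest $g_z$.

As many windows as fit in memory are processed simultaneously on the same trajectory.

**Cost-Aware Learning.** For a CAMDP, let $\theta^*=\min_\pi J_c(\pi)/J_r(\pi)$. This is the root of the decreasing function $\theta\mapsto L(c-\theta r)$, as in Suttle et al. (2021). Monotonicity lets coarse estimates locate the only relevant window. Below, $\lambda$ is a lower bound on the average cost.

> **Algorithm 2** Cost-Aware Learning
>
> 1. By bisection with Solve, find $\tilde\theta$ and $u$ with $|\tilde\theta-\theta^*|\le\sqrt\epsilon$ and $\|u-v_{c-\theta^*r}\|_\infty\le\sqrt\epsilon$.
> 2. Set $\hat c=c+\mathrm{Drift}\big(u,\lceil C_1\iota SAH/(\lambda\epsilon^2)\rceil\big)$.
> 3. Bisect for the root of $L(\hat c-\theta r)$ on $|\theta-\tilde\theta|\le2\sqrt\epsilon$. Use $\eta=\lambda\epsilon/(100D)$ as both the tolerance of Solve and the final interval length.
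>
> **return** the policy from Solve at the final $\theta$.

## 4. Complexity Analysis

This section states the guarantees. The central result is Theorem 3. All proofs are in the supplementary material.

**Assumption 1.** *Under every policy and from every state, the expected time until the next visit to $s_{\rm ref}$ is at most $D$.*

**Assumption 2.** *The learner is given a policy $\pi_b$ whose stationary distribution satisfies $\mu_b(s,a)\ge1/D$ for all $(s,a)$, and*
$$\sum_{s,a}\frac{\mu_\pi(s,a)}{\mu_b(s,a)}\le2SA\quad\text{for every }\pi.$$

**Assumption 3.** *We have $|r|\le1$ and $1\le\psi^*\le\Psi$. Some optimal policy has $J_r\ge1/4$. Moreover, $\mathrm{sp}(v_y)\le H$ for all $y\in[1/2,4]$, where $H\ge1$.*

The parameter $D$ affects only how small $\epsilon$ must be. In a communicating MDP, the stationary distribution that maximizes $\sum\log\mu(s,a)$ satisfies Assumption 2 for some $D$. Our algorithms follow $\pi_b$, whereas the learners in the lower bound need not. Assumption 3 concerns only the Sharpe ratio, and it places an optimal $y$ in $[1/2,4]$.

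**Upper Bounds.** For Algorithm 1 set $X=2SAD\Psi$, and for Algorithm 2 set $X=2SAD/\lambda$. We require $\epsilon\le X^{-C_0}$ for a large absolute constant $C_0$. The symbol $\Pi$ denotes any quantity bounded by a fixed power of $X\iota$, so we may assume $\Pi\le\epsilon^{-1/10}$.

Define the seminorm
$$\|u\|_\pi^2=\sum_{s,a}\mu_\pi(s,a)\,\mathrm{Var}_{s'\sim p(\cdot|s,a)}\,u(s').$$
It satisfies $\|u\|_\pi\le\|u\|_\infty$. The next two lemmas use Assumptions 1 and 2.

**Lemma 2.** *Let $C\iota D^4\le N\le\epsilon^{-7}$ and $\xi=\mathrm{Drift}(u,N)-\partial u$. With probability at least $1-\epsilon^{10}$, for all $\pi$,*
$$\|\xi\|_\infty\le C\,\mathrm{sp}(u)\sqrt{\frac{\iota D}N},\qquad J_{|\xi|}(\pi)\le C\|u\|_\pi\sqrt{\frac{\iota SA}N}+\frac{C\iota D\,\mathrm{sp}(u)}N.$$
*In addition, if $f\ge0$ and $\partial u\ge-f$, then $\|u\|_\pi^2\le2\,\mathrm{sp}(u)J_f(\pi)$.*

**Lemma 3.** *Let $\|f\|_\infty\le1/\epsilon$, $\eta\ge\epsilon^2$, and $B=\mathrm{sp}(\min_af)$. Then $\mathrm{Solve}(f,\eta)$ uses $O(1)$ tables and $\Pi(1+B/\eta)^2$ steps. With probability at least $1-\epsilon^9$, its output $(g,u,\pi)$ satisfies*
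$$|g-L(f)|\le\eta,\qquad\|u-v_f\|_\infty\le\eta,\qquad J_f(\pi)\le L(f)+\eta.$$
*In addition, $\|v_f-v_{f'}\|_\infty\le2D\|f-f'\|_\infty$ for all tables $f,f'$.*

**Theorem 1.** *Suppose Assumptions 1–3 hold, $\epsilon\le(2SAD\Psi)^{-C_0}$, and $M\ge CSA\iota^2$. With $M$ bits, Algorithm 1 returns an $\epsilon$-optimal policy with probability at least $1-\epsilon$ after*
$$O\Big(\iota^5\,\frac{SAH\Psi^2}{\epsilon^2}\Big(1+\frac{SA\Psi}M\Big)\Big)\ \text{ steps.}$$

**Theorem 2.** *Suppose a CAMDP satisfies Assumptions 1 and 2, with $1/D\le r\le1$, $0\le c\le1$, and $J_c(\pi)\ge\lambda>0$ for all $\pi$. Suppose $\mathrm{sp}(v_{c-\theta^*r})\le H$ with $H\ge1$, and $\epsilon\le(2SAD/\lambda)^{-C_0}$. With $O(SA\iota)$ bits, Algorithm 2 returns an $\epsilon$-optimal policy with probability at least $1-\epsilon$ after*
$$O\Big(\iota\,\frac{SAH}{\lambda\epsilon^2}\Big)\ \text{ steps.}$$

The cost floor $\lambda$ corresponds to the floor $L^*\ge1/(2\Psi^2)$ in the Sharpe problem. Apart from logarithms, the bounds then differ only in the factor $1+SA\Psi/M$.

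**Lower Bound.** That factor cannot be removed.

**Theorem 3.** *Fix $\gamma\in(0,1)$ and let $S$ be sufficiently large. Suppose*
$$\log S\le\Psi\le S/\log^2S,\qquad\epsilon\le S^{-50},\qquad M\ge\log(1/\epsilon).$$
*Consider the MDPs with at most $S$ states and two actions that satisfy Assumptions 1–3 with $D=S^7$ and $H=\log^2S$. An $M$-bit learner that returns an $\epsilon$-optimal policy with probability at least $2/3$ on each of them needs at least*
$$S^{1-\gamma}\,\frac{\Psi^2}{\epsilon^2}\Big(1+\frac{S\Psi}M\Big)\ \text{ steps.} \tag{3}$$

Theorems 1 and 3 together give the tradeoff.

**Corollary 1.** *In the setting of Theorem 3, let $\epsilon=S^{-C}$ for a sufficiently large constant $C$, and let $M\ge S\log^3S$. The minimax number of steps is $S^{1\pm o(1)}\Psi^2\epsilon^{-2}(1+S\Psi/M)$. In particular, if $\Psi=S/\log^2S$ and $0<\beta<1$, restricting memory to $S^{2-\beta}$ bits multiplies this number by $S^{\beta\pm o(1)}$.*

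**Remark.** The hard instances satisfy Assumption 1, but they are not irreducible under every policy. Theorem 3 counts steps along a trajectory and makes no claim about simulator queries. For bounded $\Psi$, Theorem 1 gives the rate $\tilde O(SAH/\epsilon^2)$ with $\tilde O(SA)$ bits.

## 5. Hard Instances

The instances have about $\Psi$ windows, one of which is slightly better than the rest. A learner could save memory by steering toward a few states, or by comparing all windows on a small sample of states. To prevent this, the informative location is drawn at random in each cycle. The quality of each window is also secret-shared among those locations.

**Secret Sharing.** Let $\mathcal C_0\subset\mathbb F_2^m$ be a subspace and $\mathcal C_1$ a coset of it. A *labeling* of the complete $m$-ary tree of depth $q$ assigns a bit to each node, so that the children of a node labeled $\beta$ spell a word of $\mathcal C_\beta$. A *random labeling* draws these words uniformly and independently, from the root down.

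**Lemma 4.** *For every large odd $m$, there are $\mathcal C_0,\mathcal C_1$ with the following properties for all $q$.*

*(a) Two labelings with different root labels disagree on at least a fraction $10^{-q}$ of the leaves.*

*(b) In a random labeling, the joint law of any fewer than $(m/10)^q$ leaves does not depend on the root label.*

Fix such an $m\ge10^{10/\gamma}$. Give each leaf $R=100^q\lceil\log^2S\rceil$ copies, called *sites*, so there are $n=m^qR$ sites. Take $q$ maximal subject to $2^{m+4}n\le S$. Then
$$n=\Theta_\gamma(S),\qquad10^q\le S^{\gamma/10},\qquad w:=(m/10)^q=\frac{n}{10^{3q}\lceil\log^2S\rceil}. \tag{4}$$

Let $K=2^\kappa$ be the largest power of two not exceeding $\Psi/40$. Identify $\{1,\dots,K\}$ with $\mathbb F_2^\kappa$, and put
$$\sigma=\frac1{40K},\qquad T=\sigma^{-2},\qquad b_k=e^{-20k\sigma},\qquad\chi_k(j)=(-1)^{\langle k,j\rangle}.$$

**Construction.** The process runs in cycles of four stages. Rewards are zero except in the *holding states* of stage 4. Where no choice is described, the two actions coincide.

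1. *Code tree.* The cycle starts at the root with flag $0$. This state is $s_{\rm ref}$. At an internal node with flag $\beta$, the agent selects a word of $\mathcal C_\beta$ by a fixed number of binary actions. A uniformly random child is then drawn, and the corresponding letter becomes its flag. At a leaf, a uniformly random copy is drawn.

2. *Unknown transition.* At site $i$ with flag $\beta$, the agent chooses $a\in\{\pm1\}$. The next state is $(j,\varsigma)\in\mathbb F_2^\kappa\times\{\pm1\}$, with probability
$$\frac1{2K}\Big(1+\vartheta\,a\varsigma\sum_kx_{k,i,\beta}\,\chi_k(j)\Big). \tag{5}$$

3. *Choice of window.* For $l=1,\dots,\kappa$, the agent chooses a bit $k_l$. The sign is multiplied by $(-1)^{j_lk_l}$, and $j_l$ is overwritten by $k_l$. The result is $(k,\varsigma\chi_k(j))$. If this sign is positive, the process enters a holding state with reward $b_k$. Otherwise the entry is *noisy*, and a fair coin selects a holding state with reward $b_k(1\pm\sigma)$.

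4. *Holding.* After each step in a holding state, the cycle ends with probability $1/T$, whatever the action. If it continues, the action "stay" keeps the same state. The action "move" enters a binary selector. After $t_1=\kappa+42$ zero-reward steps, the selector leads to any holding state that the agent chooses.

Stages 1 and 2 use at most $2^{m+3}n\le S/2$ states. Stages 3 and 4 use $O(K\log K)=o(S)$ states. Stages 1–3 take a fixed number $t_0=O_\gamma(\log S)$ of steps. Set
$$\vartheta=200(t_0+1)10^q\epsilon.$$

The only unknown is $x\in\mathbb R^d$, where $d=2nK$. To draw it, choose a hidden window $k^*$ uniformly. For each $k$, draw an independent random labeling, with root label $0$ if $k=k^*$ and $1$ otherwise. Let $z_{k,i,\beta}=1$ if labeling $k$ gives the leaf of site $i$ the label $\beta$, and $-1$ otherwise. Finally, draw
$$x\sim\mathcal N\big(0,\ I+\tfrac14\mathrm{diag}(z)\big). \tag{6}$$

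**Lemma 5.** *With probability $1-o(1)$, this MDP satisfies Assumptions 1–3 with $D=S^7$, $H=\log^2S$, and a behavior policy that does not depend on $x$.*

**Lemma 6.** *There is a map from policies to windows, independent of $x$, that with probability $1-o(1)$ sends every $\epsilon$-optimal policy to $k^*$.*

**A Streaming Bound.** The labels are stored in the variances of $x$. The next lemma shows that this protects them against arbitrary small-memory computations, including those that combine data from many sites.

**Lemma 7.** *Let $P_0$ be a law on a finite set. Let $\phi$ map that set to $\mathbb R^d$, with $\mathbb E_0\phi=0$, $\mathbb E_0\phi\phi^\top=I$, and $|\phi|^2\le d$. Split the coordinates into $K$ equal groups. Let $\nu_0,\nu_1$ be laws on $\{\pm1\}^{d/K}$ whose marginals agree on every set of fewer than $w$ coordinates, where $w\le d/K$.*

*Choose $k^*$ uniformly. Draw group $k^*$ of $z$ from $\nu_0$ and the other groups from $\nu_1$, independently, and draw $x$ by (6). An $M$-bit streaming algorithm receives $N'$ independent observations with density $1+\delta\langle x,\phi\rangle$ relative to $P_0$. (If $|x|>d^3$, the observations are arbitrary.) Suppose*
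$$\delta\le d^{-23},\qquad N'\delta^2\min(M,d)\le wK/200.$$
*Then the algorithm outputs $k^*$ with probability at most $1/10+1/K+o(1)$ as $w\to\infty$.*

Each cycle supplies one such observation and lasts at least $T=\Theta(\Psi^2)$ steps on average. Theorem 3 follows from Lemmas 5–7.

## 6. Conclusion

At high accuracy, and under Assumptions 1–3, we have determined up to $S^{o(1)}$ how memory trades against experience in Sharpe ratio maximization on the class of Corollary 1. Large Sharpe ratios force a learner either to use nearly the memory of a model or to wait polynomially longer. The bound for the cost-aware ratio has no such factor. Open directions include moderate accuracy, simulator access, and removing the supplied behavior policy from the upper bounds.

# Supplementary Material

## A. Proofs of the Upper Bounds

**Proof of Lemma 1.** Expand $J_{\ell_y}=1-2yJ_r+y^2J_{r^2}$ and complete the square. ∎

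**Proof of Lemma 2.** By Assumption 1, the Poisson equation under $\pi_b$ for the indicator of a pair has a solution bounded by $D$. Azuma's inequality then shows that each pair is visited at least
$$N\mu_b(s,a)-CD\sqrt{N\iota}\ \ge\ N\mu_b(s,a)/2$$
times. The successors seen at successive visits to a pair are i.i.d. Apply Bernstein's inequality with a union bound over pairs and visit counts:
$$|\xi(s,a)|\le C\sqrt{\frac{\iota\,\mathrm{Var}_{s,a}(u)}{N\mu_b(s,a)}}+\frac{C\iota D\,\mathrm{sp}(u)}N.$$
This gives the first bound. Cauchy–Schwarz and Assumption 2 give the second.

For the last claim, shift $u$ so that $\min u=0$. Then
$$\mathrm{Var}_{s,a}(u)\le\mathbb E\big(u(s')-u(s)\big)^2=\partial(u^2)-2u\,\partial u\le\partial(u^2)+2\,\mathrm{sp}(u)f.$$
Average over $\mu_\pi$. ∎

**Proof of Lemma 3.** Let $\tilde p$ be $p$ with transitions into $s_{\rm ref}$ deleted, and define $\mathcal T_gu=\min_a(f-g+\tilde pu)$. We use the standard shortest-path formulation (Bertsekas, 2012).

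The bound in Assumption 1 extends to nonstationary policies. The operator $\mathcal T_g$ is nonexpansive, and by Markov's inequality its $\lceil2D\rceil$-th power is a $\frac12$-contraction. Its fixed point $u_g$ is the least expected sum of $f-g$ until the next visit to $s_{\rm ref}$. Thus each $u_g(s)$ has slope in $[-D,-1]$ as a function of $g$, and $u_{L(f)}=v_f$. Since $|L(f)-L(f')|\le\|f-f'\|_\infty$, the Lipschitz claim follows.

The value $L(f)$ lies between the smallest and largest entries of $\min_af$. For $g$ in that interval, $\|\mathcal T_g0\|_\infty\le B$. Put $\eta'=\eta/(CD)$. Starting from zero, perform $t=O(D\iota)$ iterations of $\mathcal T_g$, estimating each product $\tilde pu$ by Drift.

The sampled operators are also nonexpansive and agree with $\mathcal T_g$ at zero, so all iterates have norm at most $tB$. By Lemma 2, $\Pi(1+B/\eta)^2$ steps make each sampling error at most $\eta'/t$. The last iterate is then within $2\eta'$ of $u_g$.

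Solve bisects on the estimated sign of $u_g(s_{\rm ref})$. After $O(\iota)$ rounds, $|g-L(f)|=O(\eta')$ and $\|u-v_f\|_\infty=O(D\eta')$. It returns the policy that is greedy for one more estimate of $f+\partial u$. By (1), this policy has loss at most $L(f)+O(D\eta')$. ∎

In both algorithms, numbers are stored as multiples of $\epsilon^4$ and take $O(\iota)$ bits. The rounding errors are absorbed by the tolerances. We may assume $H\le\Pi$, by the Lipschitz claim with $f'=0$. We work on the event that all calls succeed, which has probability at least $1-\epsilon$. Off this event, the learner stops when it reaches its time or memory budget.

**Proof of Theorem 1.** *Resources.* Write $\hat d_z=\partial u_z+\xi_z$. Unrolling the recursion expresses $\xi_z$ as a convex combination of the two endpoint errors, plus at most one Drift error from each level $l\ge1$. That error has weight in $[0,1]$ and comes from a point within $h_l$ of $z$.

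By the Lipschitz claim, the argument of Drift at level $l$ has span at most $\Pi h_l$. Lemma 2 therefore gives $\|\xi_z\|_\infty\le\Pi\epsilon$. It also bounds the second term in its estimate of $J_{|\xi|}$ by $\Pi\epsilon^2/h_l\le\Pi\epsilon^{3/2}$.

By (1), $\min_a(\ell_z+\hat d_z)$ has span at most $\Pi\sqrt\epsilon$. Each of the two calls to Solve at $z$ thus takes $\Pi/\epsilon$ steps. There are $\Pi\epsilon^{-1/2}$ points, so these calls take $\Pi\epsilon^{-3/2}$ steps in total.

The remaining calls in one window take
$$O\Big(\sum_l2^lN_l\Big)=O\big(\iota^3SAH\Psi^2/\epsilon^2\big)$$
steps. Depth-first order keeps $O(\iota)$ tables, or $O(SA\iota^2)$ bits, per window. There are $7\lceil\Psi\rceil$ windows, which gives the stated time.

*Accuracy.* Fix a grid point $z$ and a policy with $J_r(\pi)>0$. Put $\Delta=J_{\ell_z}(\pi)-L^*\ge0$. We claim that
$$J_{|\xi_z|}(\pi)\le\epsilon L^*/50+\Delta/2. \tag{7}$$

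By (2), the function $y\mapsto\sqrt{J_{\ell_y}(\pi)-L^*}$ is $1$-Lipschitz. By (1) and Lemma 1, the tables $\Delta_y=\ell_y+\partial v_y-L^*$ are nonnegative. Hence
$$J_{\Delta_y}(\pi)=J_{\ell_y}(\pi)-L^*\le2\Delta+8h^2\qquad\text{if }|y-z|\le2h. \tag{8}$$

Consider a contributing point $y$ of level $l\ge1$. Put $h=h_l$ and $u=v_y-\frac12(v_{y-h}+v_{y+h})$. Then $\mathrm{sp}(u)\le2H$, and
$$\partial u=\Delta_y+h^2r^2-\tfrac12(\Delta_{y-h}+\Delta_{y+h})\ge-\tfrac12(\Delta_{y-h}+\Delta_{y+h}).$$
Lemma 2 and (8) give $\|u\|_\pi^2\le CH(\Delta+h^2)$. The actual argument of Drift is within $2h$ of $u$, so it obeys the same bound. Since $h^2\ge\tau/4$, the leading error term at this level is at most
$$\frac{C\tau}{\sqrt{C_1}\,\iota}\sqrt{1+\Delta/h^2}\ \le\ \frac{C(\tau+4\Delta)}{\sqrt{C_1}\,\iota}.$$

At an endpoint $y$, use $\partial v_y\ge-\ell_y$ and $h_0^2\le L^*$. They give $\|u_y\|_\pi^2\le CH(L^*+\Delta)$. The leading error term is then at most $C\epsilon(L^*+\Delta)/\sqrt{C_1}$.

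There are at most $\iota$ levels, and $\tau\le\epsilon L^*/50$. Summing proves (7) for large $C_1$.

*Optimality.* Let $\pi^*$ be the optimal policy in Assumption 3. Since $\psi^*\ge1$, we have $1/(2J_r(\pi^*))\le y_{\pi^*}\le1/J_r(\pi^*)$. So $y_{\pi^*}\in[1/2,4]$, and at the nearest grid point $\pi^*$ has $\Delta\le\tau$. By (7) and Lemma 3, the returned pair $(z,\pi)$ satisfies
$$J_{\ell_z}(\pi)+J_{\xi_z}(\pi)\le L^*+\tfrac32\tau+\epsilon L^*/50+3\tau.$$

As $L^*\le\frac12$ and $\|\xi_z\|_\infty\le\Pi\epsilon$, this forces $J_{\ell_z}(\pi)<1$, and hence $J_r(\pi)>0$. Applying (7) to $\pi$ now gives $\Delta\le\epsilon L^*/2$. By (2),
$$1+\psi(\pi)^2\ge(1-\epsilon/2)(1+\psi^{*2}).$$
Since $\psi^*\ge1$, it follows that $\psi(\pi)\ge(1-\epsilon)\psi^*$. ∎

**Proof of Theorem 2.** We have $\theta^*\in[\lambda,D]$, and $L(c-\theta r)$ has slope in $[-1,-1/D]$. By Lemma 3, step 1 takes $\Pi/\epsilon$ steps.

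Let $v=v_{c-\theta^*r}$. Equation (1) gives $\partial v\ge-c$, so $\|u\|_\pi\le\sqrt{2HJ_c(\pi)}+\sqrt\epsilon$. By Lemma 2 and $J_c\ge\lambda$,
$$|J_{\hat c}(\pi)-J_c(\pi)|\le\tfrac\epsilon4J_c(\pi)\quad\text{for every }\pi.$$
The root $\hat\theta$ of $L(\hat c-\theta r)$ is therefore within $\epsilon\theta^*/4$ of $\theta^*$. In particular, it lies in the interval of step 3.

On that interval, $\min_a(\hat c-\theta r)$ has span at most $\Pi\sqrt\epsilon$. So step 3 also takes $\Pi/\epsilon$ steps. It ends with $|L(\hat c-\theta r)|\le2\eta$, and its policy satisfies
$$J_{\hat c}/J_r\le\hat\theta+5D\eta\le(1+0.3\epsilon)\theta^*.$$
Hence $J_r/J_c\ge(1-\epsilon)/\theta^*$. ∎

## B. Proof of the Lower Bound

**Proof of Lemma 4.** Write $m=2k+1$. Take a uniformly random basis $e_0,\dots,e_{2k}$ of $\mathbb F_2^m$, with dual basis $e_0^*,\dots,e_{2k}^*$. Set $\mathcal C_0=\mathrm{span}(e_1,\dots,e_k)$ and $\mathcal C_1=e_0+\mathcal C_0$.

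A character has different means on $\mathcal C_0$ and $\mathcal C_1$ exactly when its index lies in
$$\mathcal D=e_0^*+\mathrm{span}(e_{k+1}^*,\dots,e_{2k}^*).$$
Each of the $2^{k+1}$ linear combinations defining $\mathcal C_1$ and $\mathcal D$ is a uniform nonzero word. It has weight below $m/10$ with probability at most $2^{-0.53m}$. For large $m$, some basis therefore makes all these weights at least $m/10$. This proves both claims for $q=1$.

Claim (a) follows by induction. For (b), fix fewer than $(m/10)^q$ leaves. Call a child of the root *heavy* if at least $(m/10)^{q-1}$ of these leaves lie below it. There are fewer than $m/10$ heavy children, so the joint law of their labels does not depend on the root label. Given the children's labels, the subtrees are independent. By induction, the selected leaves below any other child have a law that does not depend on that child's label. ∎

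**Proof of Lemma 5.** With probability $1-o(1)$, we have $|x|\le2\sqrt d\le2S$. Since $\vartheta\le S\epsilon$, the bracket in (5) then lies within $1\pm S^{-40}$. Each cycle contains one such transition. Consequently:

> (†) Under any policy, the expectation of a nonnegative function of a cycle is within a factor $1\pm S^{-40}$ of its value at $x=0$.

*Assumption 1.* Under every policy, the number of holding steps in a cycle is geometric with mean $T$. Expected return times are thus at most $t_0+t_1+T(1+t_1)\le S^3$.

*Assumption 2.* Take $x=0$. For each pair, some policy visits it in a cycle with probability at least $S^{-2}$, and so gives it stationary mass at least $S^{-5}$. Let $\nu$ maximize $\sum\log\nu(s,a)$ over the convex set of stationary distributions. First-order optimality gives $\sum\mu_\pi/\nu\le SA$ for every $\pi$, and hence $\nu\ge S^{-6}/2$. Set $\pi_b(a|s)\propto\nu(s,a)$ and apply (†).

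*Assumption 3.* Put $\alpha=t_0/(t_0+T)$. It is $o(1)$ because $T\ge\Psi^2/4$. Every policy earns zero on at least a fraction $\alpha$ of its steps. Therefore $L^*\ge\alpha$ and $\psi^{*2}\le T/t_0\le\Psi^2$.

A policy that always selects window $k$ and stays has loss at most $\alpha+\sigma^2$ at $y=1/b_k$. Thus $L^*\le\frac12$ and $\psi^*\ge1$. An optimal policy earns zero on at most a fraction $L^*$ of its steps. All other rewards lie in $[\frac12,1]$, so its mean is at least $\frac14$.

For $y\in[1/2,4]$ we have $0\le\ell_y\le9$. From any state, any chosen holding state can be reached in expected time $O(t_0+t_1)$. Let $v_{\min}$ be the least value of $v_y$ on holding states. The Bellman inequality gives $v_y\le v_{\min}+O(t_0+t_1)$. Following minimizing actions in (1) until a holding state is reached gives $v_y\ge v_{\min}-9(t_0+t_1)$. Hence $\mathrm{sp}(v_y)=O_\gamma(\log S)\le\log^2S$. ∎

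**Proof of Lemma 6.** Call a policy *$k$-pure* if it always selects window $k$ and never moves. Let $p_k$ be the least probability of a noisy entry among $k$-pure policies.

*Step 1: the hidden window is the least noisy.* By (5), action $a$ at $(i,\beta)$ gives a noisy entry into window $k$ with probability $\frac12(1-\vartheta ax_{k,i,\beta})$. The better action gives $\frac12(1-\vartheta|x_{k,i,\beta}|)$.

Fix a window, a leaf and a flag. The average of $|x_{k,i,\beta}|$ over the $R$ copies has mean $\sqrt{2/\pi}\sqrt{1\pm1/4}$, with the plus sign when the flag equals the label. These two means differ by more than $1/5$. By Gaussian concentration and a union bound, all the averages are within $10^{-q}/20$ of their means with probability $1-o(1)$.

The flag assignments produced by deterministic policies are exactly the labelings with root label $0$. Randomized policies produce mixtures of them. For $k^*$, the flags can match every leaf label. For any other $k$, they miss at least a fraction $10^{-q}$, by Lemma 4(a). Therefore
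$$p_k\ge p':=p_{k^*}+\vartheta10^{-q}/20\qquad\text{for all }k\ne k^*.$$

A pure policy with noisy-entry probability $p$ satisfies
$$\min_yJ_{\ell_y}=F(p):=1-\frac{1-\alpha}{1+\sigma^2p}.$$
On $[0,1]$ we have $F'\ge\sigma^2/2$ and $F\le\alpha+(1-\alpha)\sigma^2\le(t_0+1)\sigma^2$.

Let $\pi$ be any $\epsilon$-optimal policy. Put $y=y_\pi$ and $J=J_{\ell_y}(\pi)$. By (2) and the choice of $\vartheta$,
$$J\le(1+3\epsilon)F(p_{k^*})<F(p')\le\alpha+(1-\alpha)\sigma^2\le\tfrac12. \tag{9}$$

*Step 2: $y$ lies near some window.* Suppose $|\log(yb_k)|\ge3\sigma$ for all $k$. Then every holding state has loss at least $\sigma^2$. This gives $J\ge\alpha+(1-\alpha)\sigma^2$, contrary to (9).

So $|\log(yb_k)|<3\sigma$ for some $k$. The holding states of this window have loss at most $20\sigma^2$. All other holding states have loss above $20\sigma^2$.

*Step 3: that window is $k^*$.* Under $\pi$, let $V$ be the expected number of moves per cycle. Let $U$ be the expected total loss in holding states per cycle. The renewal-reward formula gives
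$$(1-J)(t_0+t_1V)+U=JT. \tag{10}$$

Let $\pi'$ be the $k$-pure policy that agrees with $\pi$ in stages 1 and 2, and let $U'$ be its holding loss. Couple the policies through stage 2, and give them the same entry coin and the same number of holding steps.

By Step 2, until its first move $\pi$ loses at least as much per holding step as $\pi'$. The expected number of holding steps after that move is at most $TV$. On each of them, $\pi'$ loses at most $20\sigma^2$. Hence $U\ge U'-20V$.

Since $(1-J)t_1\ge20$, equation (10) gives $(1-J)t_0+U'\le JT$. Equivalently, $J_{\ell_y}(\pi')\le J$. Thus $F(p_k)<F(p')$, which forces $k=k^*$.

*Step 4: decoding.* Compute $y_\pi$ using the kernel with $x=0$. By (†), this changes $\log y_\pi$ by less than $\sigma$. Windows are $20\sigma$ apart on the logarithmic scale, so the $k$ minimizing $|\log(y_\pi b_k)|$ is $k^*$. ∎

**Proof of Lemma 7.** By averaging, fix the algorithm's random bits. Cut the stream into blocks of $t=d^3$ observations, padding the last block. Let $W_l$ be the memory after block $l$, and let $Y_l$ be the sum of $\phi$ over that block. Here "the past" means $W_1,\dots,W_{l-1}$. Define the following functions of the sequence $(W_l)$:
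$$g_l=\delta\,\mathbb E_0[Y_l\mid W_1,\dots,W_l],\qquad g=\sum_lg_l,\qquad G=\sum_lg_lg_l^\top.$$
Under $P_0$, the $g_l$ are martingale differences.

*Step 1: memory bounds the total size of the $g_l$.* Fix the past and suppose $M\le d$. For a unit vector $u$ and $0<s\le d^{-1/2}$, we have $\mathbb E_0e^{s\langle u,Y_l\rangle}\le e^{ts^2}$.

Consider a value of $W_l$ with conditional probability $\varrho\ge e^{-d^2}$. Apply Jensen's inequality with $s^2=\log(1/\varrho)/t$. The conditional mean of $Y_l$ then has squared norm at most $4t\log(1/\varrho)$. Averaging over such values gives at most $4tM\log2$. The remaining values contribute at most $2^Me^{-d^2}t^2d\le1$.

If $M>d$, use $\mathbb E_0|Y_l|^2=td$ instead. In both cases,
$$\mathbb E_0\big[|g_l|^2\mid\text{past}\big]\le4t\delta^2\min(M,d).$$
Hence, along every history,
$$\sum_l\mathbb E_0\big[|g_l|^2\mid\text{past}\big]\le wK/40\le d. \tag{11}$$

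*Step 2: the likelihood is approximately Gaussian in $x$.* Let $|x|\le d^3$ and $\omega=\delta d^7$. The hypotheses give $N'\omega^3=o(1)$.

A block has density $1+\delta\langle x,Y_l\rangle+O(\omega^2)$. So the conditional law of $W_l$ given the past has density $1+\langle g_l,x\rangle+O(\omega^2)$ relative to its law under $P_0$.

Let $P'_x$ be the law of $(W_l)$ whose conditional densities are exactly $1+\langle g_l,x\rangle$. The relative entropy between the true law and $P'_x$ is $O(N'\omega^4)=o(1)$. Since $|\langle g_l,x\rangle|\le\omega$, expanding the logarithm gives, uniformly,
$$\frac{dP'_x}{dP_0}=(1+o(1))\,\Lambda_x,\qquad\Lambda_x=\exp\big(\langle g,x\rangle-\tfrac12x^\top Gx\big).$$

Let $\Gamma$ be any mixture of centered Gaussians with covariance at most $2I$. On the event $|g|\le d^2$ we have $\Lambda_x\le e^{d^2|x|}$, whose $\Gamma$-integral over $|x|>d^3$ is $o(1)$. Every event $\mathcal F\subseteq\{|g|\le d^2\}$ therefore satisfies
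$$\Pr_{x\sim\Gamma}(\mathcal F)=\int\mathbb E_0[\mathbf 1_{\mathcal F}\Lambda_x]\,\Gamma(dx)+o(1). \tag{12}$$

*Step 3: most groups receive little information.* By (11), under $P'_x$ we have $\mathbb E\,\mathrm{tr}\,G\le wK/20$. Splitting $g$ into its martingale part and its drift also gives $\mathbb E|g|\le\sqrt{2d}+d|x|$.

Let $G_k$ be the principal submatrix of $G$ for group $k$. Let $\hat k$ be the algorithm's output, and set
$$\mathcal F_k=\{\,|g|\le d^2,\ \ \mathrm{tr}\,G_k\le w/2,\ \ \hat k\ne k\,\}.$$
Consider the *reference prior*, in which every group of $z$ is drawn from $\nu_1$. Under it, $|x|\le2\sqrt d$ with probability $1-o(1)$. Markov's inequality gives
$$\frac1K\sum_k\Pr_{\rm ref}(\mathcal F_k)\ge\frac9{10}-\frac1K-o(1). \tag{13}$$

*Step 4: a bound for complex variances.* Let $\Sigma$ be diagonal, with complex entries within $\frac12$ of $1$. Let $\varphi_\Sigma$ be the centered Gaussian density, continued analytically to $\Sigma$. For a real vector $b$ and a real matrix $B\succeq0$, put
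$$\mathcal I(\Sigma)=\int e^{\langle b,u\rangle-u^\top Bu/2}\,\varphi_\Sigma(u)\,du.$$
Gaussian integration gives
$$|\mathcal I(\Sigma)|=|\det(I+\Sigma B)|^{-1/2}\exp\big(\tfrac12b^\top\mathrm{Re}[(\Sigma^{-1}+B)^{-1}]\,b\big).$$

For real symmetric $U\succ0$ and $V$,
$$\mathrm{Re}[(U+\mathrm iV)^{-1}]=(U+VU^{-1}V)^{-1}\preceq U^{-1}.$$
Since $\mathrm{Re}\,\Sigma^{-1}\succeq\frac23I$, the exponential is at most its value at $\Sigma=\frac32I$.

The matrix $I+B^{1/2}\Sigma B^{1/2}$ has Hermitian part at least $I$. All its eigenvalues thus have modulus at least $1$, so $|\det(I+\Sigma B)|\ge1$. It follows that
$$|\mathcal I(\Sigma)|\le\det(I+\tfrac32B)^{1/2}\,\mathcal I(\tfrac32I)\le e^{\mathrm{tr}B}\,\mathcal I(\tfrac32I). \tag{14}$$

*Step 5: moment matching.* Fix $k$. For $z\in\mathbb C^{d/K}$ with $\|z\|_\infty\le2$, let $\Phi(z)$ be the integral in (12) for the event $\mathcal F_k$, formed as follows. Group $k$ of $x$ has density $\varphi_{I+\mathrm{diag}(z)/4}$, and the other groups follow the reference prior. The function $\Phi$ is holomorphic on a neighborhood of this polydisc.

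Fix the memory sequence and the other groups of $x$. The integral over group $k$ is then a positive multiple of $\mathcal I(\Sigma)$, with $B=G_k$. Apply (14), and then apply (12) with variance $\frac32$ in group $k$. This gives
$$|\Phi(z)|\le e^{w/2}(1+o(1)).$$

Now define
$$f(\zeta)=\mathbb E_{z\sim\nu_0}\Phi(\zeta z)-\mathbb E_{z\sim\nu_1}\Phi(\zeta z),\qquad|\zeta|\le2.$$
The coefficient of $\zeta^j$ in $\Phi(\zeta z)$ is a polynomial of degree $j$ in $z$. Its two expectations agree for $j<w$. Hence $f$ vanishes to order at least $w$ at zero. The maximum principle gives
$$|f(1)|\le3\cdot2^{-w}e^{w/2}=o(1).$$

By (12), $\Pr(\mathcal F_k\mid k^*=k)=\Pr_{\rm ref}(\mathcal F_k)+o(1)$. Average over $k$ and use (13). The algorithm errs with probability at least $9/10-1/K-o(1)$. ∎

**Proof of Theorem 3.** Suppose a learner succeeds in $N$ steps, where $N$ is smaller than (3). In particular, $N\le\epsilon^{-3}$. We convert it into a streaming algorithm.

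Let $P_0$ be uniform on tuples $(i,j,\varsigma_0,\varsigma_1)$ consisting of a site, an element of $\mathbb F_2^\kappa$, and two signs. Set
$$\phi_{k,i',\beta}=\sqrt n\,\mathbf 1\{i=i'\}\,\varsigma_\beta\,\chi_k(j),\qquad\delta=\vartheta/\sqrt n.$$
Then $\phi$ is centered, has identity covariance, and satisfies $|\phi|^2=d$. Also, $\delta\le S^{-49}\le d^{-23}$. Each coordinate of $z$ depends on one leaf label, so Lemma 4(b) supplies the marginal condition of Lemma 7.

One observation suffices to simulate one cycle, whatever actions the learner takes. The site determines the random path in stage 1, whose law does not depend on the actions. If the learner arrives with flag $\beta$ and plays $a$, give it the next state $(j,a\varsigma_\beta)$. This state has the law (5). Stages 3 and 4 do not involve $x$.

Between cycles, the simulation keeps only the learner's memory and the time. It therefore uses $M'=O(M)$ bits.

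Each step ends a cycle with probability at most $1/T$. By Markov's inequality, $N'=\lceil100(1+N/T)\rceil$ observations suffice with probability at least $0.99$. By Lemmas 5 and 6, the simulation recovers $k^*$ with probability at least $2/3-0.01-o(1)$.

Both $w$ and $K$ tend to infinity with $S$. Lemma 7 therefore forces
$$N'>\frac{wKn}{200\,\vartheta^2\min(M',d)}.$$
Substitute (4), the value of $\vartheta$, and $T=\Theta(\Psi^2)$, $K=\Theta(\Psi)$, $d\le S\Psi$. For some $c_\gamma>0$,
$$N\ge\frac{c_\gamma\,S^{2}\,\Psi^3}{10^{5q}\,\epsilon^2\log^4S\,\min(M,S\Psi)}\ge\frac{c_\gamma\,S^{1-\gamma/2}}{\log^4S}\cdot\frac{\Psi^2}{\epsilon^2}\max\Big(1,\frac{S\Psi}M\Big).$$
For large $S$ this exceeds (3), a contradiction. ∎
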